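\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Smoothed Regression and Control with\\ Arbitrary Symmetric Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smoothed online convex optimization in which a learner tracks adversarial targets, and its errors and movements are charged by two arbitrary symmetric convex functions. Nothing is assumed about the dimension, the curvature, or the relation between the two functions, and either may encode a hard constraint. We show that the worst-case price of playing $T$ rounds online is a dilation of errors and movements by a factor of $\log_2T+O(1)$. A simple algorithm achieves $\lceil\log_2T\rceil+1$, and for some pair of norms no algorithm beats $\log_2T-1$. In particular, the optimal competitive ratio over $q$-th powers of norms is $(\log_2T+O(1))^q$. A logarithmic bound continues to hold under higher-order linear dynamics with scalar coefficients and no exponentially growing mode. For strongly convex and smooth losses whose shape changes adversarially, we determine the tradeoff between loss and movement up to constant factors. Applications include regression without a ridge term, trend filtering, and control under fuel costs or input limits.
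\end{abstract}

\section{Introduction}

This paper concerns \textit{smoothed online convex optimization} (SOCO). In each of $T$ rounds a learner is shown a convex loss $f_t$ and then chooses $x_t\in\R^d$. It is charged a \textit{hitting cost} $f_t(x_t)$ and a \textit{switching cost} $c(x_t-x_{t-1})$, and its total is compared with that of the best sequence in hindsight.

The model comes from capacity provisioning in data centers \cite{LWAT13}. Goel and Wierman \cite{GW19} brought it to regression and control by proving a dimension-free competitive ratio for strongly convex losses and squared Euclidean switching costs. They closed by asking for an extension to other smoothing regularizers.

In these applications the loss and the regularizer are chosen for unrelated reasons. The loss reflects a design matrix and a noise model, while the regularizer reflects sparsity, fuel, or the limits of an actuator. The known dimension-free guarantees, however, need the two costs to share a geometry, and they degrade polynomially with the mismatch. This leaves a basic question: \textit{How well can one play online, in high dimension, when the loss and the regularizer have nothing to do with each other?}

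We answer this question, up to an additive constant, for losses $f_t(x)=g(Kx-v_t)$. Here $K$ is any matrix, the targets $v_t$ are adversarial, and $g$ and $c$ are any symmetric convex functions, possibly taking the value $+\infty$. Say that an algorithm has \textit{stretch} $D$ if its errors and movements, once divided by $D$, cost no more than the offline optimum. When both costs are norms, stretch is the competitive ratio. When both are hard constraints, it is the factor by which the constraints must be relaxed.

\textbf{Contributions of this paper.} There are three main results.

First, the best stretch that can be guaranteed is $\log_2T+O(1)$. Section \ref{sec-alg} gives an algorithm with stretch $\lceil\log_2T\rceil+1$ for every $g$, $c$ and $K$ (Theorem \ref{thm-upper}). Section \ref{sec-lower} constructs two norms for which even a randomized algorithm needs $\log_2T-1$ (Theorem \ref{thm-lower}).

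Second, in Section \ref{sec-dyn} we replace $x_t-x_{t-1}$ by any linear recursion of order $k$ with scalar coefficients whose characteristic roots lie in the closed unit disk. Examples are chains of integrators and undamped oscillators. The same algorithm achieves stretch $2^{O(k)}\log T$, uniformly in the roots (Theorem \ref{thm-dyn}).

Third, in Section \ref{sec-sc} we let the shape of the loss change adversarially, subject to a Euclidean condition number of at most $\kappa$. For every regularizer and every $\Lambda\ge2$, a factor $\Lambda$ on the offline hitting cost suffices if movements are dilated by $2+2\ln T/\ln(1+\Lambda/(6\kappa))$ (Theorem \ref{thm-sc}). Theorem \ref{thm-sclower} gives a matching lower bound. Section \ref{sec-app} applies these results to regression and control.

\textbf{Related work.} With general convex losses and a norm as switching cost, SOCO contains convex body chasing \cite{FL93}. The optimal ratio there is $\Theta(d)$ in every norm \cite{AGGT20,Sel20,Chr26}, and it can be as large as $T$ when $d\ge T$. A dimension-free logarithmic bound therefore requires some restriction on how the losses vary.

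Dimension-free ratios are known for polyhedral losses \cite{CGW18}, for strongly convex losses with quadratic switching costs \cite{GW19,GLSW19}, and under growth conditions that bound the switching cost by a multiple of the loss \cite{LGW20,ZJLY21}. Shi et al.\ \cite{SLC20} treat quadratic switching costs with memory. The closest work to Section \ref{sec-sc} is the $O(\sqrt\kappa)$ ratio of Argue, Gupta and Guruganesh \cite{AGG20} for Euclidean movement, recently improved to the optimal $O(\kappa^{1/3})$ by He et al.\ \cite{HYJZ26}. These bounds do not depend on $T$, and they remain preferable when the two costs are well matched. For a general pair of costs, the constants on which they depend can be arbitrarily large or infinite. Our tracking model, with squared loss and $\ell_1$ switching cost, is that of Chen et al.\ \cite{CAW15}, whose positive results use stochastic predictions.

Several of our tools come from elsewhere. The algorithm of Section \ref{sec-alg} is a causal form of translation-invariant Haar wavelet shrinkage \cite{CD95}. Wavelet thresholding has been used for offline total variation minimization \cite{CDPX99} and for online forecasting under stochastic noise \cite{BW19}. The lower bound of Section \ref{sec-lower} was suggested by the tradeoff between updates and queries in the logarithmic method of Bentley and Saxe \cite{BS80}. Analytic partitions of unity like that of Section \ref{sec-dyn} appear in the interpolation theory of Hardy spaces \cite{Kis99}. Section \ref{sec-sc} draws on the averaging of staggered plans \cite{LLWA12}, the be-the-leader argument \cite{KV05}, and the use of pathwise martingale inequalities in online learning \cite{FRS18}.

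\section{Smoothed Online Convex Optimization}\label{sec-model}

\begin{definition}
A function $\phi:\R^n\to[0,\infty]$ is \emph{admissible} if it is convex, lower semicontinuous and even, and $\phi(0)=0$. It has \emph{degree} $q\ge1$ if $\phi(\lambda x)\le\lambda^q\phi(x)$ for all $x$ and all $\lambda\ge1$.
\end{definition}

Norms and seminorms have degree $1$. Squared norms, the Huber loss and the elastic net penalty have degree $2$. The indicator of a nonempty closed symmetric convex set, equal to $0$ inside and $+\infty$ outside, is admissible.

An admissible function is invariant under translation by some subspace and has compact sublevel sets modulo that subspace. Hence it attains its infimum on every affine subspace, and its image $w\mapsto\min\{\phi(x):Kx=w\}$ under a matrix $K$ is admissible, with $\min\emptyset=\infty$.

A \textit{tracking problem} consists of a horizon $T\ge2$, a matrix $K\in\R^{n\times d}$, and admissible functions $g$ on $\R^n$ and $c$ on $\R^d$. All of these are known to the learner. Starting from $x_0=0$, in round $t$ the learner sees $v_t\in\R^n$ and picks $x_t\in\R^d$. The offline optimum is
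\begin{equation}\label{eq-track}
OPT=\min_{x_1,\ldots,x_T}\ \sum_{t=1}^T g(Kx_t-v_t)+c(x_t-x_{t-1}).
\end{equation}
An algorithm is $C$-competitive if its cost $ALG$ is at most $C\cdot OPT$ on every input.

\begin{definition}
An online algorithm has \emph{stretch} $D\ge1$ if, for every target sequence,
\[
\sum_{t=1}^T g\Big(\frac{Kx_t-v_t}{D}\Big)+c\Big(\frac{x_t-x_{t-1}}{D}\Big)\le OPT .
\]
\end{definition}

If $g$ and $c$ have degree $q$, stretch $D$ implies competitive ratio $D^q$. It also implies ratio $\kappa D^q$ for any losses, convex or not, with $g(Kx-v_t)\le f_t(x)\le\kappa\, g(Kx-v_t)$.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\Delta x_t=x_t-x_{t-1}$. Sequences are zero for $t\le0$. A real power series $\alpha(z)=\sum_{i\ge0}\alpha_iz^i$ acts on sequences as the causal filter $(\alpha x)_t=\sum_i\alpha_ix_{t-i}$. Only its first $T$ coefficients matter, and we set $\|\alpha\|_1=\sum_{i<T}|\alpha_i|$. This quantity is submultiplicative.

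In this notation $\Delta x=px$ with $p(z)=1-z$. For any real polynomial $p$ with $p(0)=1$, the tracking problem \textit{with dynamics $p$} has $(px)_t$ in place of $x_t-x_{t-1}$, both in (\ref{eq-track}) and in the definition of stretch.

\section{An Algorithm for Every Pair of Costs}\label{sec-alg}

Our algorithm examines the targets on several time scales. On each scale it explains the recent change in the target, as cheaply as possible, as the sum of a movement and an error. It then carries out the movements and ignores the errors. The scales are specified by the following object, which does not depend on $g$, $c$ or $K$.

\begin{definition}
A \emph{filter bank of weight $D$} for $p$ is a finite family of numbers $\tau_j>0$ and real power series $\alpha_j,\beta_j$ such that $\sum_j\alpha_j\beta_j=1$ and
\[
\|\alpha_j\|_1\le1,\qquad \Big\|\frac{\alpha_j}{\tau_jp}\Big\|_1\le1,\qquad \sum_j\max\big\{\|\beta_j\|_1,\ \|\tau_jp\beta_j\|_1\big\}\le D .
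\]
\end{definition}

\begin{algorithm}[h]
\caption{Multiscale Splitting}\label{alg-ms}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Observe $v_t$.
\STATE For each $j$, let $(a_{j,t},b_{j,t})$ minimize $c(a)+g(b)$ subject to $\tau_jKa+b=(\alpha_jv)_t$.
\STATE Play $x_t=\sum_j\tau_j(\beta_ja_j)_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
With the Haar filter bank given below, Multiscale Splitting has stretch $\lceil\log_2T\rceil+1$ on every tracking problem (\ref{eq-track}). If $g$ and $c$ have degree $q$, it is $(\lceil\log_2T\rceil+1)^q$-competitive.
\end{theorem}

Each round requires $\lceil\log_2T\rceil+1$ convex programs, each the size of a single-round problem. We prepare for the proof with two lemmas. The first says that filtering cannot increase an admissible cost. The second reduces the analysis to the design of a filter bank.

\begin{lemma}\label{lem-jensen}
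Let $\phi$ be admissible, let $y_j$ be sequences, and let $\gamma_j$ be filters with $\sum_j\|\gamma_j\|_1\le1$. Then, with $0\cdot\infty=0$,
\[
\sum_{t=1}^T\phi\Big(\sum_j(\gamma_jy_j)_t\Big)\le\sum_j\|\gamma_j\|_1\sum_{t=1}^T\phi(y_{j,t}).
\]
\end{lemma}
\begin{proof}
Since $\phi$ is convex and even and vanishes at $0$, the $t$-th term on the left is at most $\sum_j\sum_{i<t}|\gamma_{j,i}|\,\phi(y_{j,t-i})$. Sum over $t$.
\end{proof}

\begin{lemma}\label{lem-bank}
Given a filter bank of weight $D$ for $p$, Multiscale Splitting has stretch $D$ on every tracking problem with dynamics $p$.
\end{lemma}
\begin{proof}
We may assume $OPT<\infty$. Let $x^*$ be optimal, and put $u^*=px^*$ and $e^*=v-Kx^*$. For each $j$,
\[
\alpha_jv=\tau_jK\Big(\frac{\alpha_j}{\tau_jp}\,u^*\Big)+\alpha_je^* .
\]
This supplies a feasible pair for Step 3 in every round. By the optimality of $(a_{j,t},b_{j,t})$ and Lemma \ref{lem-jensen},
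\begin{equation}\label{eq-scale}
\sum_{t}c(a_{j,t})+g(b_{j,t})\le\sum_tc(u_t^*)+g(e_t^*)=OPT .
\end{equation}
Since $v=\sum_j\beta_j\alpha_jv$, the errors and movements of the algorithm are
\[
v-Kx=\sum_j\beta_jb_j,\qquad px=\sum_j(\tau_jp\beta_j)a_j .
\]
Let $D_j=\max\{\|\beta_j\|_1,\|\tau_jp\beta_j\|_1\}$. Lemma \ref{lem-jensen} and (\ref{eq-scale}) give
\[
\sum_tg\Big(\frac{Kx_t-v_t}{D}\Big)+c\Big(\frac{(px)_t}{D}\Big)\le\sum_j\frac{D_j}{D}\sum_t\big(g(b_{j,t})+c(a_{j,t})\big)\le OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $p=1-z$ and $J=\lceil\log_2T\rceil$. For $0\le j\le J$, let $\beta_j=2^{-j}(1+z+\cdots+z^{2^j-1})$, so that $\|\beta_j\|_1\le1$. For $j<J$, set $\alpha_j=(1-z^{2^j})/2$ and $\tau_j=2^{j-1}$. Then
\[
\alpha_j\beta_j=\beta_j-\beta_{j+1},\qquad \frac{\alpha_j}{\tau_jp}=\beta_j,\qquad\tau_jp\beta_j=\alpha_j .
\]
Set $\alpha_J=1$ and $\tau_J=2^J$. As $2^J\ge T$, we have $\|1/(\tau_Jp)\|_1=T/2^J\le1$ and $\|\tau_Jp\beta_J\|_1=\|1-z^{2^J}\|_1=1$. The sum $\sum_j\alpha_j\beta_j$ telescopes to $\beta_0=1$. This is a filter bank of weight $J+1$, and Lemma \ref{lem-bank} applies.
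\end{proof}

\section{A Matching Lower Bound}\label{sec-lower}

The analysis above charges the entire offline cost once per scale. This turns out to be unavoidable, down to the leading constant.

\begin{theorem}\label{thm-lower}
For every $T\ge2$ there are norms $N_1,N_2$ on $\R^{T^4}$ and a random target sequence with the following properties. There is always an offline sequence with $N_1(\Delta x_t^*)\le1$ and $N_2(x_t^*-v_t)\le1$ for all $t$. Every online algorithm, deterministic or randomized, satisfies
\begin{equation}\label{eq-lower}
\E\ \frac1{2T}\sum_{t=1}^T\big(N_1(\Delta x_t)+N_2(x_t-v_t)\big)\ \ge\ \log_2T-1 .
\end{equation}
\end{theorem}

Take $K=I$, $c=N_1^q$ and $g=N_2^q$. Then $OPT\le2T$, so by Jensen's inequality every algorithm has competitive ratio at least $(\log_2T-1)^q$. If $c$ and $g$ are instead the indicators of the two unit balls, every algorithm has stretch at least $\log_2T-1$. In each case, the stretch in Theorem \ref{thm-upper} is within an additive $3$ of the best possible.

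The idea is as follows. In each round the offline player writes one copy of a secret random table into a fresh block of coordinates. The learner has to write a copy too, but it learns the table only one row per round. It pays movement to correct an old copy, and it pays hitting cost whenever neighboring copies disagree. On every time scale it must pay one or the other.

\begin{proof}
\textit{The instance.} Let $b=T^2$. A point is a list $x=(x^1,\ldots,x^T)$ of $T\times b$ matrices, and we set $x^{T+1}=0$. For a matrix $w$, let $\|w\|$ be the largest $\ell_1$ norm of a row. Define two subspaces:
\begin{itemize}
\item $V_1$ consists of the points such that, for each $u$, all rows of $x^u$ have the same sum.
\item $V_2$ consists of the points such that, for each $u$, rows $1,\ldots,u$ of $x^u$ are zero.
\end{itemize}
For a large number $\lambda$, define the norms
\[
N_1(x)=\sum_{u=1}^T\|x^u\|+\lambda\operatorname{dist}(x,V_1),\qquad
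N_2(x)=\sum_{u=1}^T\|x^u-x^{u+1}\|+\lambda\operatorname{dist}(x,V_2).
\]
Draw $\omega_1,\ldots,\omega_T$ independently and uniformly from $\{1,\ldots,b\}$. Let $\Omega$ be the matrix with ones at the entries $(s,\omega_s)$ and zeros elsewhere. Let $\Omega_t$ be $\Omega$ with all rows after the $t$-th set to zero. Put
\[
v_t^u=\mathbf 1[u\le t]\,\Omega_t,\qquad (x_t^*)^u=\mathbf 1[u\le t]\,\Omega .
\]
Then $v_t$ depends only on $\omega_1,\ldots,\omega_t$. We have $\Delta x_t^*\in V_1$ and $N_1(\Delta x^*_t)=1$. We also have $x_t^*-v_t\in V_2$ and $N_2(x_t^*-v_t)=\|\Omega-\Omega_t\|\le1$.

\textit{Algorithms that respect the subspaces.} First consider a deterministic algorithm for which $\Delta x_t\in V_1$ and $e_t:=x_t-v_t\in V_2$ always hold. Write
\[
M(t,u)=\|x_t^u-x_{t-1}^u\|,\qquad H(t,u)=\|e_t^u-e_t^{u+1}\| .
\]
Its total cost is $Z=\sum_{t,u}(M(t,u)+H(t,u))$. We have $x_t\in V_1$, and the first rows of $x_t^u$ and $v_t^u$ agree. Hence
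\begin{equation}\label{eq-mass}
\text{every row of }x_t^u\text{ has sum }\mathbf 1[u\le t].
\end{equation}
In particular $M(t,t)\ge1$ for all $t$. Considering the sum of row $T$ shows that $H(t,t)\ge1$ for $t<T$.

Fix $u<s\le t$, and let $y(t',u')$ denote entry $(s,\omega_s)$ of $x_{t'}^{u'}$. Since $e_t\in V_2$, we have $y(t,s)=1$. Since $x_{s-1}$ is independent of $\omega_s$, (\ref{eq-mass}) gives $\E\,y(s-1,u)=1/b$. We connect these two entries by first advancing the time and then advancing the block.

Each entry of a vector with sum zero is at most half its $\ell_1$ norm in absolute value. By (\ref{eq-mass}), it follows that
\begin{align*}
|y(t',u)-y(t'-1,u)|&\le\tfrac12M(t',u)&&(s\le t'\le t),\\
|y(t,u')-y(t,u'+1)|&\le\tfrac12H(t,u')&&(u\le u'<s).
\end{align*}
The second line also uses $v_t^{u'}=v_t^{u'+1}$. Adding these inequalities and taking expectations,
\begin{equation}\label{eq-path}
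\E\Big[\sum_{t'=s}^tM(t',u)+\sum_{u'=u}^{s-1}H(t,u')\Big]\ge2\Big(1-\frac1b\Big).
\end{equation}

\textit{Summing over scales.} Let $J=\lfloor\log_2T\rfloor$. For each $l\in\{1,2,4,\ldots,2^{J-1}\}$ and each $s$ with $l<s\le T-l+1$, apply (\ref{eq-path}) with $u=s-l$ and $t=s+l-1$. In every term that appears, the first argument minus the second lies in $[l,2l-1]$. A term therefore determines $l$. It then determines $s$, through its second argument for $M$ and through its first argument for $H$. So no term is used twice, and no term with equal arguments is used at all.

The number of inequalities is
\[
n=\sum_{j=0}^{J-1}(T-2^{j+1}+1)=JT-2^{J+1}+J+2\ \ge\ T(\log_2T-2)+3 .
\]
Here we used $\theta+2^{1-\theta}\le2$ for $\theta=\log_2T-J\in[0,1]$. Since $n\le b$,
\begin{equation}\label{eq-strict}
\E Z\ge(2T-1)+2(n-1)\ge2T(\log_2T-1)+3 .
\end{equation}

\textit{General algorithms.} A deterministic algorithm is a finite list of vectors, one for each history $(\omega_1,\ldots,\omega_t)$. Suppose that for arbitrarily large $\lambda$ some such list violates (\ref{eq-lower}). These lists are bounded, because every history has positive probability and $N_1$ dominates a fixed norm. Any limit point as $\lambda\to\infty$ respects both subspaces and has $\E Z\le2T(\log_2T-1)$. This contradicts (\ref{eq-strict}). So for some finite $\lambda$, (\ref{eq-lower}) holds for all deterministic algorithms. Conditioning on the random seed extends it to randomized ones.
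\end{proof}

\section{Higher-Order Dynamics}\label{sec-dyn}

Many applications penalize acceleration or force, not velocity. A logarithmic stretch is still achievable, provided that no mode of the dynamics grows exponentially.

\begin{theorem}\label{thm-dyn}
There is an absolute constant $C$ with the following property. Let $k\ge1$, and let $p(z)=\prod_{i=1}^k(1-\lambda_iz)$ be a real polynomial with $\lambda_i\in\mathbb C$ and $|\lambda_i|\le1$. With a suitable filter bank, Multiscale Splitting has stretch $C^k\log_2T$ on every tracking problem with dynamics $p$.
\end{theorem}

Repeated roots on the unit circle are allowed, and no stability margin enters the bound.

The hypothesis on the roots cannot be dropped. Let $p=1-\lambda z$ with $\lambda>1$, and let $T=2n$. In one dimension with $K=1$, let $c$ and $g$ be the indicators of $[-1,1]$ and $[-\lambda^n,\lambda^n]$. Set $v_t=0$ for $t\le n$, and $v_t=\pm\lambda^{t-1}$ afterwards, with the sign opposite to that of $x_n$. The sequence $x_t^*=\pm\lambda^{t-1}$ has zero cost. Stretch $D$ forces $\lambda^{2n-1}\le D\lambda^n+D\lambda^n/(\lambda-1)$ in round $T$, so $D$ is exponential in $T$.

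To prove the theorem, we build filters that separate frequencies according to the size of $|p|$. On the open unit disk, let $\varrho(z)=\prod_i(1-\lambda_iz)^{1/k}$, using principal branches. Then $\varrho^k=p$ and $\operatorname{Re}\varrho>0$, and the Taylor coefficients of $\varrho$ are real. For $j\ge0$ put
\[
s_j=\frac1{1+2^j\varrho},\qquad r_j=1-s_j=2^j\varrho\, s_j .
\]
Both functions are bounded by $1$ on the disk.

\begin{lemma}\label{lem-hardy}
If $f$ is a product of $n$ factors, each of the form $s_j$ or $r_j$, then $\|f\|_1\le1+\pi kn$.
\end{lemma}
\begin{proof}
We use Hardy's inequality \cite[Section 3.6]{Dur70}, applied to $f'$. It states that if $f=\sum_if_iz^i$ is analytic in the unit disk and $0<R<1$, then $\sum_{i\ge1}|f_i|R^i$ is at most half the length of the closed curve $\theta\mapsto f(Re^{\mathrm i\theta})$.

Fix $R$ and $j$, and let $w=2^j\varrho$. Since $\operatorname{Re}w>0$, along the circle $|z|=R$ we have
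\[
|ds_j|=\frac{|w|}{|1+w|^2}\,|d\log w|\le\frac{\big|d|w|\big|}{1+|w|^2}+\frac12\,|d\arg w| .
\]
The function $|p|^2$ is a trigonometric polynomial of degree at most $k$. So the circle splits into at most $2k$ arcs on which $|w|$ is monotone, and on each arc the first term integrates to at most $\pi/2$.

Each factor $1-\lambda_iz$ traces a circle in the right half-plane, so its argument has total variation at most $2\pi$. As $\arg w$ is the average of these arguments, the second term integrates to at most $\pi$.

The curves of $s_j$ and $r_j$ thus have length at most $\pi k+\pi\le2\pi k$. By the product rule, the curve of $f$ has length at most $2\pi kn$. Apply Hardy's inequality, let $R\to1$, and use $|f_0|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dyn}]
Define polynomials $F$ and $G$ by
\[
F(y)=\sum_{i=2k}^{4k-1}\binom{4k-1}{i}y^i(1-y)^{4k-1-i}=y^{2k}G(y).
\]
Then $F(y)+F(1-y)=1$. With $J=\lceil\log_2T\rceil$,
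\begin{equation}\label{eq-partition}
1=F(r_0)+\sum_{j=0}^{J-1}\big(F(s_j)-F(s_{j+1})\big)+F(s_J).
\end{equation}
Since $s_jr_{j+1}=2r_js_{j+1}$, the middle terms factor as
\[
F(s_j)-F(s_{j+1})=F(s_j)F(r_{j+1})-F(r_j)F(s_{j+1})=(r_js_{j+1})^{2k}P_j,
\]
where $P_j=4^kG(s_j)G(r_{j+1})-G(r_j)G(s_{j+1})$. Write each of the $J+2$ terms of (\ref{eq-partition}) as $\alpha\beta$, according to the table below. The last two columns follow from $2^{jk}p\,s_j^k=r_j^k$.
\[
\begin{array}{c|ccccc}
\text{term}&\tau&\alpha&\beta&\alpha/(\tau p)&\tau p\beta\\\hline
\text{first}&1&r_0^k&r_0^kG(r_0)&s_0^k&p\,r_0^kG(r_0)\\
j&2^{jk}&(r_js_{j+1})^k&(r_js_{j+1})^kP_j&(s_js_{j+1})^k&2^{-k}(r_jr_{j+1})^kP_j\\
\text{last}&2^{Jk}&1&s_J^{2k}G(s_J)&2^{-Jk}/p&(r_Js_J)^kG(s_J)
\end{array}
\]
Each of $G(s_j)$ and $G(r_j)$ is a sum of $2^{4k-2}$ products of $2k-1$ factors $s_j$ or $r_j$. Also $\|p\|_1\le2^k$ and $\|1/p\|_1\le T^k\le2^{Jk}$. By Lemma \ref{lem-hardy}, every filter in the table therefore has $\|\cdot\|_1\le C_0^k$ for an absolute constant $C_0$.

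Divide each $\alpha$ by $C_0^k$ and multiply each $\beta$ by $C_0^k$. The result is a filter bank of weight $C_0^{2k}(J+2)$, and Lemma \ref{lem-bank} completes the proof.
\end{proof}

\section{Strongly Convex Losses of Changing Shape}\label{sec-sc}

We return to first-order switching costs and drop the requirement that the losses be translates of one function. Instead, each $f_t:\R^d\to[0,\infty)$ is an arbitrary $m$-strongly convex function with $\kappa m$-Lipschitz gradient, where $m$ and $\kappa$ are known. The regularizer $c$ is still any admissible function.

\begin{theorem}\label{thm-sc}
Let $\Lambda\ge2$ and $D=2+2\ln T/\ln(1+\Lambda/(6\kappa))$. There is a deterministic online algorithm such that, for every sequence $x^*$ with $x_0^*=0$,
\[
\sum_{t=1}^Tf_t(x_t)+c(\Delta x_t/D)\ \le\ \sum_{t=1}^T\Lambda f_t(x_t^*)+c(\Delta x_t^*).
\]
If $c$ has degree $q$, running it with the regularizer $c(D\,\cdot)$ gives competitive ratio $\max\{\Lambda,D^q\}$.
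\end{theorem}

Thus a loss factor of order $1+\kappa\epsilon$ can be had with a dilation of order $1+\ln T/\ln(1+\epsilon)$. The next result shows that the two cannot both be improved.

\begin{theorem}\label{thm-sclower}
Let $\kappa\ge1$, $\epsilon>0$, and let $N\ge1$ be an integer with $4N(1+\epsilon)^N\le T$. There are a norm $\|\cdot\|$, a number $H^*>0$, and random nonnegative quadratics $f_t$ with $I\preceq\nabla^2f_t\preceq\kappa I$ with the following properties. There is always an offline sequence with $\|\Delta x_t^*\|\le1$ for all $t$ and $\sum_tf_t(x_t^*)\le H^*$. Every online algorithm satisfies
\[
\E\,\frac1T\sum_t\|\Delta x_t\|\ge\frac N{16}\qquad\text{or}\qquad\E\sum_tf_t(x_t)\ge\frac{\kappa\epsilon}{32}H^* .
\]
\end{theorem}

\begin{corollary}\label{cor-rates}
Fix $q\ge1$ and let $T\to\infty$. In the worst case over dimensions and regularizers of degree $q$, the optimal competitive ratio is $\Theta\big((\log T/\log\log T)^q\big)$ for fixed $\kappa$. It is $\Theta\big((\kappa\log T)^{q/(q+1)}\big)$ for $\ln^qT\le\kappa\le T$.
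\end{corollary}

\subsection*{The algorithm}

Rescale the coordinates so that $m=1$, and let $\epsilon=\Lambda/(6\kappa)$ and $h=\ln(1+\epsilon)$. In round $t$ the algorithm forms a \textit{plan} $y^t=(y_1^t,\ldots,y_t^t)$, with $y_0^t=0$. This is its current estimate of a good offline trajectory. Following $y_t^t$ exactly would mean revising every past move in every round, so the algorithm revises a move more slowly as that move gets older.

For $n\ge0$, define $\Gamma_n(0)=0$ and
\[
\Gamma_n(l)=\Big(1-\frac1h\ln\frac{n+1}{l}\Big)_+\qquad(1\le l\le n+1).
\]
Let $\mu_n(l)=\Gamma_n(l+1)-\Gamma_n(l)$ for $0\le l\le n$, and $\mu_n(l)=0$ for $l>n$. Each $\mu_n$ with $n\ge0$ is a probability distribution. The algorithm plays
\begin{equation}\label{eq-play}
x_t=\sum_{u=1}^t\sum_{l=0}^{t-u}\mu_{t-u}(l)\,\Delta y_u^{u+l}.
\end{equation}

It remains to choose the plans. Let $\gamma_l=\mu_l(l)$, and define
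\[
\psi_t(y)=\Lambda f_t(y_t)+\frac2D\sum_{u=1}^t\gamma_{t-u}\,c(\Delta y_u),\qquad\Psi_t=\psi_1+\cdots+\psi_t .
\]
For $s\ge2$, let $\delta^s=(y_u^s-y_u^{s-1})_{1\le u<s}$ be the revision made in round $s$. For $i\ge0$ and $l\ge1$, let $W(i,l)=\Gamma_{i+l}(l)-\Gamma_{i+l-1}(l-1)$. Define linear maps $L_s:(\R^d)^{s-1}\to(\R^d)^T$ by
\[
(L_s\delta)_t=\mathbf 1[t\ge s]\sum_{l=1}^{s-1}W(t-s,l)\,\delta_{s-l},
\]
so that $L_{T+1}=0$. Put $E_t=\sum_{s=2}^tL_s\delta^s$, with $E_0=E_1=0$. The plan in round $t$ is
\begin{equation}\label{eq-plan}
y^t=\argmin_y\ \Psi_t(y)-2\kappa\langle\theta_t,y\rangle,\qquad\text{where }\theta_t=L_{t+1}^\top E_{t-1}.
\end{equation}
The vector $\theta_t$ depends only on earlier plans. The objective is strongly convex, lower semicontinuous and finite at $0$, so the plan is well defined. The linear term keeps the errors caused by successive revisions from lining up.

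\subsection*{Analysis}

The first lemma bounds the movement of (\ref{eq-play}), and the second bounds its distance from the current plan.

\begin{lemma}\label{lem-move}
We have $\sum_{l<T}\gamma_l\le D/2$ and
\[
\sum_tc(\Delta x_t/D)\le\frac2D\sum_{t}\sum_{u\le t}\gamma_{t-u}\,c(\Delta y_u^t).
\]
\end{lemma}
\begin{proof}
For $n\ge l$, the number $h\mu_n(l)$ is the length of $[\ln l,\ln(l+1)]\cap[\ln(n+1)-h,\infty)$, where $\ln0=-\infty$. Hence $\gamma_0=1$ and $\gamma_l\le\ln(1+1/l)/h$ for $l\ge1$, which gives the first claim.

The same description shows that $\mu_n(l)$ is nonincreasing in $n$ for $n\ge l$. So $\sum_{n\ge0}|\mu_n(l)-\mu_{n-1}(l)|\le2\gamma_l$. Now
\[
\Delta x_t=\sum_{u\le t}\sum_{l\le t-u}\big(\mu_{t-u}(l)-\mu_{t-u-1}(l)\big)\Delta y_u^{u+l},
\]
and the absolute values of the coefficients sum to at most $D$. Apply Jensen's inequality to $c(\Delta x_t/D)$ and sum over $t$. Each $c(\Delta y_u^{u+l})$ receives total weight at most $2\gamma_l/D$.
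\end{proof}

\begin{lemma}\label{lem-error}
For all $t$, we have $y_t^t-x_t=(E_T)_t$. Moreover, $|L_s\delta|^2\le\epsilon|\delta|^2$ for all $s$ and $\delta$.
\end{lemma}
\begin{proof}
Set $\delta_0^s=0$. Then $\Delta y_u^t-\Delta y_u^{u+l}=\sum_{s=u+l+1}^t(\delta_u^s-\delta_{u-1}^s)$. Averaging over $l$ with weights $\mu_{t-u}(l)$ and summing over $u$ gives
\[
y_t^t-x_t=\sum_{s=2}^t\sum_{u=1}^{s-1}\Gamma_{t-u}(s-u)\,(\delta_u^s-\delta_{u-1}^s).
\]
The coefficient of $\delta_u^s$ is $\Gamma_{t-u}(s-u)-\Gamma_{t-u-1}(s-u-1)=W(t-s,s-u)$. This proves the first claim.

For $l\ge1$ we have $\Gamma_{i+l}(l)=(1-\frac1h\ln(1+\frac{i+1}l))_+$, which is nondecreasing in $l$ and at most $1$. So $W$ is nonnegative, with row sums at most $1$. Its $l$-th column sum is $S(l)-S(l-1)$, where $S(0)=0$ and
\[
S(a)=\sum_{n\ge1}\Big(1-\frac1h\ln\Big(1+\frac na\Big)\Big)_+\qquad(a>0).
\]
The function $S$ is continuous and piecewise smooth. Only the terms with $n<\epsilon a$ are nonzero, and each has derivative
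\[
\frac{n}{ha(a+n)}\le\frac{\epsilon}{h(1+\epsilon)a}\le\frac1a .
\]
Hence $S'\le\epsilon$, and every column sum is at most $\epsilon$. By the Cauchy--Schwarz inequality, $|L_s\delta|^2\le\sum_{i,l}W(i,l)|\delta_{s-l}|^2\le\epsilon|\delta|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sc}]
Write $b_s=L_s\delta^s$ and $b_1=0$. Expanding the square and using Lemma \ref{lem-error},
\begin{equation}\label{eq-energy}
|E_T|^2=\sum_{s=2}^T\Big(|b_s|^2+2\langle b_{s-1},b_s\rangle+2\langle E_{s-2},b_s\rangle\Big)\le\sum_{s=2}^T\Big(3\epsilon|\delta^s|^2+2\langle\theta_{s-1},\delta^s\rangle\Big).
\end{equation}
The plan $y^{s-1}$ minimizes a $\Lambda$-strongly convex objective, and $\Lambda/2=3\kappa\epsilon$. Comparing it with the first $s-1$ entries of $y^s$ gives
\[
\Psi_s(y^s)-\Psi_{s-1}(y^{s-1})\ge\psi_s(y^s)+2\kappa\langle\theta_{s-1},\delta^s\rangle+3\kappa\epsilon|\delta^s|^2 .
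\]
Sum over $s$ and use (\ref{eq-energy}). Since $\theta_T=0$, the last plan minimizes $\Psi_T$, and so
\begin{equation}\label{eq-btl}
\sum_t\psi_t(y^t)+\kappa|E_T|^2\le\Psi_T(y^T)\le\Psi_T(x^*)\le\sum_t\Lambda f_t(x_t^*)+c(\Delta x_t^*).
\end{equation}
The last step uses $\sum_{l<T}\gamma_l\le D/2$.

A nonnegative function $f$ with $\kappa$-Lipschitz gradient satisfies $|\nabla f|^2\le2\kappa f$, and therefore $f(x)\le2f(y)+\kappa|x-y|^2$. By Lemma \ref{lem-error} and $\Lambda\ge2$,
\[
\sum_tf_t(x_t)\le\Lambda\sum_tf_t(y_t^t)+\kappa|E_T|^2 .
\]
Adding the movement bound of Lemma \ref{lem-move} shows that $\sum_tf_t(x_t)+c(\Delta x_t/D)$ is at most the left side of (\ref{eq-btl}).
\end{proof}

The lower bound runs many staggered, multiscale copies of the random-sign construction of \cite{FL93,AGG20}.

\begin{proof}[Proof of Theorem \ref{thm-sclower}]
Let $\rho=1+\epsilon$ and $n=\lceil T/2\rceil$. Use coordinates $x_{ij}$ with $1\le i\le n$ and $1\le j\le N$, and the norm $\|x\|=\sum_i\max_j|x_{ij}|$. Draw independent uniform signs $\sigma_{ij}$.

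Block $i$ passes through $N$ consecutive stages, starting in round $i$. Stage $j$ lasts $\lceil\rho^{j-1}\rceil\le2\rho^{j-1}$ rounds, so every block finishes by round $T$. Coordinate $(i,j)$ is \textit{revealed} from the first round of stage $j$ of block $i$ onwards. Set
\[
f_t(x)=\frac\kappa2\sum_{(i,j)\text{ revealed}}\rho^{1-j}(x_{ij}-\sigma_{ij})^2+\frac12\sum_{(i,j)\text{ not revealed}}\rho^{1-j}x_{ij}^2 .
\]
In the rescaled coordinates $\rho^{(1-j)/2}x_{ij}$, the Hessians lie between $I$ and $\kappa I$.

The offline player moves block $i$ from $0$ to $(\sigma_{ij})_j$ in round $i$. It pays for coordinate $(i,j)$ only during the first $j-1$ stages of that block, which last at most $2\rho^{j-1}/\epsilon$ rounds in total. Its hitting cost is thus at most $H^*=nN/\epsilon$.

Just before $(i,j)$ is revealed, the learner has $|x_{ij}-\sigma_{ij}|\ge1$ with probability at least $1/2$. In that event, during stage $j$ of block $i$, either $x_{ij}$ moves by at least $1/2$, or it contributes at least $\kappa/8$ to the hitting cost. One of these two alternatives occurs for at least $nN/4$ pairs in expectation.

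The stages of a block are disjoint in time, so the movements add up. The first alternative therefore gives expected movement at least $nN/8\ge TN/16$. The second gives expected hitting cost at least $\kappa nN/32=\kappa\epsilon H^*/32$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
Let $\epsilon_0=(\ln^qT/\kappa)^{1/(q+1)}$, which is at most $1$ in the second regime. For the upper bounds, use Theorem \ref{thm-sc} with $\Lambda=2+\sqrt{\ln T}$ and $\Lambda=6\kappa\epsilon_0$, respectively.

For the lower bounds, use Theorem \ref{thm-sclower} with $\epsilon=\ln^qT$ and $\epsilon=\epsilon_0$, respectively, and with $N=\lfloor\ln T/(4\ln(1+\epsilon))\rfloor$. Then $(1+\epsilon)^N\le T^{1/4}$ and $N=O(\sqrt{T\ln T})$, so the hypothesis holds for large $T$. With $c=(H^*/T)\|\cdot\|^q$ we have $OPT\le2H^*$. By Jensen's inequality, $\E\,ALG\ge H^*\min\{(N/16)^q,\kappa\epsilon/32\}$.
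\end{proof}

\section{Applications}\label{sec-app}

We now revisit the two application areas of \cite{GW19}.

\subsection{Smoothed Online Regression}

Let $X$ be a fixed design matrix, of any shape, rank or condition number. Responses $y_t$ arrive online, and the objective is
\begin{equation}\label{eq-reg}
\sum_{t=1}^Tg(X\theta_t-y_t)+c(\theta_t-\theta_{t-1}).
\end{equation}
There is no ridge term.

\begin{corollary}
If $g$ and $c$ are admissible of degree $q$, then (\ref{eq-reg}) has a $(\lceil\log_2T\rceil+1)^q$-competitive algorithm. If $g$ is the squared Euclidean loss and $c$ is any norm, it has an $O(\log T/\log\log T)$-competitive algorithm.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{thm-upper} with $K=X$. For the second, work with the fitted values $X\theta_t$. The losses then have $\kappa=1$, and the image of $c$ under $X$ is admissible of degree $1$. Apply Corollary \ref{cor-rates}, and realize each move by its cheapest preimage.
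\end{proof}

Our results cover the following examples.
\begin{itemize}
\item \textbf{Robust regression with structured updates.} Least absolute deviations with an $\ell_1$, group or nuclear norm regularizer has ratio $\lceil\log_2T\rceil+1$.
\item \textbf{Trend filtering.} If $c$ is applied to the $k$-th differences of $\theta_t$, Theorem \ref{thm-dyn} gives ratio $(C^k\log_2T)^q$.
\item \textbf{Logistic regression with changing data.} With features of length at most $R$ and ridge weight $\lambda$, the average logistic loss has $\kappa\le1+R^2/(4\lambda)$. Theorem \ref{thm-sc} then applies to every admissible regularizer, even if the data set is replaced in each round.
\end{itemize}

\subsection{Control with Convex Costs and Input Limits}

Consider a system with zero initial conditions, output $\xi_t\in\R^n$, input $u_t\in\R^d$ and dynamics
\[
\xi_t=a_1\xi_{t-1}+\cdots+a_k\xi_{t-k}+Bu_t+w_t .
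\]
The $a_i$ are real scalars and $B$ is any matrix. The disturbance $w_t$ is arbitrary and is observed before $u_t$ is chosen. The cost is $\sum_tg(\xi_t)+c(u_t)$, with $g$ and $c$ admissible. One example is a fleet of identical double integrators that share a power budget.

\begin{corollary}
Suppose that all roots of $\lambda^k-a_1\lambda^{k-1}-\cdots-a_k$ lie in the closed unit disk. Then some online controller guarantees $\sum_tg(\xi_t/D)+c(u_t/D)\le OPT$ with $D=C^k\log_2T$. For $k=1$ and $a_1=1$, one can take $D=\lceil\log_2T\rceil+1$.
\end{corollary}
\begin{proof}
We extend the change of variables in \cite{GW19}. Let $p=1-\sum_ia_iz^i$, $x=u/p$ and $v=-w/p$. Then $\xi=Bx-v$ and $u=px$, and $v_t$ is known in round $t$. Apply Theorems \ref{thm-dyn} and \ref{thm-upper} with $K=B$.
\end{proof}

In particular, suppose that a clairvoyant controller can keep the output in a closed symmetric convex set $\mathcal S$ using inputs from another such set $\mathcal U$. Then an online controller can keep the output in $D\mathcal S$ using inputs from $D\mathcal U$.

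For $k=1$ and $a_1=1$, Theorem \ref{thm-sc} also handles state costs $\frac12\xi_t^\top Q_t\xi_t$ that are revealed online, with $mI\preceq Q_t\preceq\kappa mI$. Let $\mathcal U$ be compact, and apply the theorem to the variable $Bx_t$, with $\Lambda=2$ and the indicator of $B\mathcal U$ as regularizer. The resulting controller uses inputs in $(2+8\kappa\ln T)\,\mathcal U$. Its state cost is at most twice that of the best clairvoyant controller with inputs in $\mathcal U$.

\section{Concluding Remarks}

Online tracking does not require any relation between the loss and the regularizer. For symmetric convex costs in any dimension, the optimal worst-case stretch is $\log_2T+O(1)$. Logarithmic guarantees also hold for higher-order dynamics and for well-conditioned losses of changing shape.

Two questions remain open. Our dynamics have scalar coefficients, and we do not know which matrix-valued dynamics admit a dimension-free logarithmic stretch. Also, our algorithms form signed combinations of past estimates, so they may leave a prescribed convex action set. We do not know whether such a constraint can be enforced exactly at a logarithmic price.

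\end{document}
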